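\documentclass[journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[algosection,vlined,linesnumbered,algoruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\fst}{\operatorname{first}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The Precision Cost of Monotonicity for\\ Black-Box Floating-Point Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{\begin{abstract}
Multi-term adders in current hardware can be non-monotonic, and it has been proposed that arithmetic standards should address this. We determine what a monotonicity requirement costs when the operation is an arbitrary monotonic function, known only through an approximate evaluator. Suppose there are $n$ arguments with $N$ possible values each, and let $H=n(N-1)$. One evaluation with $\lfloor\log_2(H+1)\rfloor+2$ guard bits, followed by integer additions, gives monotonic and faithful results. For a $w$-bit format this is at most $w+\lceil\log_2 n\rceil+1$ guard bits, whatever the function. The count is optimal to within one bit if a single evaluation is made, or if the evaluation errors can differ between runs. Our main theorem concerns $q$ adaptively chosen evaluations with reproducible errors. We prove that, if $n\ge 2^{17}(\log_2H)^5\log_2(qH)$, the least factor by which enforcing monotonicity amplifies the error is $H/\log_2(2q)$, up to a factor polylogarithmic in $H$. In this asymptotic regime, $q$ evaluations therefore save only $\log_2\log_2(2q)+O(\log\log H)$ bits.
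\end{abstract}}

\begin{document}
\maketitle

\section{Introduction}

A function $f$ of $n$ real arguments is \emph{monotonic} if $f(x)\le f(y)$ whenever $x_i\le y_i$ for every $i$. Sums have this property. So do norms of nonnegative vectors, log-sum-exp, distribution functions, the spectral radius of a nonnegative matrix, and each eigenvalue of a symmetric matrix as a function of the diagonal. Bisection, interval enclosures and fixed-point iterations often assume that the computed function has it too.

Mikaitis~\cite{mika24} showed that this assumption fails even for summation on the matrix multipliers of current GPUs. The adders proved monotonic in that paper either round the exact sum or chain correctly rounded additions. The paper leaves open whether other remedies must be as expensive as correct rounding. It also notes the same concern for mathematical functions, and asks that future standards consider monotonicity.

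A standard covers many operations, and the two known remedies do not carry over to them. A chain of correctly rounded steps can lose monotonicity when an argument occurs twice with opposite effects, as in $z/(1+z)$. Correct rounding meets the table maker's dilemma: the precision it needs depends on how close the exact values come to rounding boundaries, which is unknown for most functions of several arguments. This leads to a general question.

\begin{quote}
\emph{How much extra precision is necessary and sufficient to turn an accurate evaluator of an arbitrary monotonic function into a monotonic one?}
\end{quote}

We answer it for methods that use the evaluator as a black box. Throughout, $\log$ means $\log_2$.

\subsection{An example in binary32}

Extra precision alone is not enough. Consider the sums of
\[
x=(2^{24},1,2^{-100})\quad\text{and}\quad y=(2^{24},1,2^{-99}).
\]
Both lie just above $2^{24}+1$, the midpoint of two binary32 numbers. An evaluator with $g$ guard bits, $1\le g\le100$, may return $2^{24}+1+2^{1-g}$ for $x$ and $2^{24}+1$ for $y$. Each answer is within one unit of its last place. Rounding to nearest, ties to even, gives $2^{24}+2$ for $x$ and the smaller value $2^{24}$ for $y$.

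Now take $g=35$. Before rounding, add twice the sum of the input encodings, read as integers, to the encoding of the extended result. The amounts added are $305\cdot2^{24}$ and $306\cdot 2^{24}$, and both results round to $2^{24}+2$. This step uses nothing about summation. We show that it works for every monotonic function, and we identify when nothing much better is possible.

\subsection{Monotonicity in literature}

\subsubsection{Adders}
Following~\cite{mika24}, Khattak and Mikaitis~\cite{khmi25} built bit-accurate models of tensor cores. Jiang and Zheng~\cite{jizh25} used an SMT encoding to find that about $\log n$ padding bits remove non-monotonicity from their model of an $n$-term adder. That condition is specific to significand alignment.

\subsubsection{Mathematical functions}
Kahan~\cite{kaha85} proved monotonicity of particular floating-point expressions. Ferguson and Brightman~\cite{febr91} showed that a univariate approximation is monotonic if its error is small compared with the gap between consecutive function values; see also~\cite{mull16}. The precision this requires depends on the function and grows without bound as the function becomes flat. The difficulty persists in applications, for example in option pricing~\cite{lefl26}.

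\subsubsection{Local reconstruction}
Saks and Seshadhri~\cite{sase10} introduced local filters, which give access to a monotonic version of an \emph{arbitrary} function and leave monotonic functions unchanged. Such filters need a number of evaluations exponential in the dimension, even with some additive error~\cite{sase10,ajmr14}. Related work preserves an expected value~\cite{glt20}, controls the $\ell_1$ distance~\cite{lava23}, or restores the Lipschitz property~\cite{llrv23}. An evaluator is not arbitrary, since it is uniformly close to a monotonic function. Under this promise one evaluation already suffices, and the issue is how much accuracy is lost. We know of no earlier determination of this loss.

\subsection{Our contributions}

Let each argument take $N$ values and put $H=n(N-1)$. Let $K(n,N,q)$ be the least factor by which a monotonic procedure making $q$ evaluations amplifies the evaluator's error bound (Section~\ref{sec:model}).

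\begin{enumerate}
\item We show that $K(n,N,1)=H+1$, and we determine to within one bit the precision that one evaluation needs for monotonic and faithful results. The same bounds hold for any number of evaluations if the errors can differ between runs. These results hold for all $n$ and $N\ge2$.
\item Our main result is that, for $H\ge2$ and $n\ge2^{17}(\log H)^5\log(qH)$,
\[
\log K(n,N,q)=\log H-\log\log(2q)\pm O(\log\log H).
\]
The lower bound covers all adaptive procedures, and we extend it to randomized ones. It is an asymptotic statement: its constants are far too large for practical sizes.
\item We extend the one-evaluation construction to normwise error bounds and to matrix products of mixed sign.
\end{enumerate}

The upper bounds are elementary. Adding a multiple of the rank to absorb errors is a familiar device in combinatorics, and we do not claim the device itself. The main work is the lower bound of Section~\ref{sec:proof}.

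\section{Background}

\subsection{Floating-point representation}

The arguments come from a set $\F$ of $N\ge2$ finite floating-point numbers, with $+0$ and $-0$ identified. For a $w$-bit format we have $N<2^w$, since at least one encoding is not needed for a finite value. We order $\F^n$ entrywise and write $x<y$ if $x\le y$ and $x\ne y$.

Number the elements of $\F$ from $0$ to $N-1$ in increasing order, and let $\rho(x)$ be the sum of the numbers of $x_1,\dots,x_n$. Then $0\le\rho\le H$, and $x<y$ implies $\rho(y)\ge\rho(x)+1$. If $\F$ is a whole IEEE~754 binary format~\cite{ieee19}, then $2\rho(x)-H$ is twice the sum of the encodings of the $x_i$, read as sign--magnitude integers.

Let $\omega$ be the increasing piecewise linear map that fixes $0$ and sends consecutive numbers of the output format to consecutive integers. Differences of $\omega$ measure units in the last place. We assume that exact results lie in the finite range of the output format, which contains $0$ and at least two positive numbers.

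A floating-point result $r$ is \emph{faithful} to $y$ if $|\omega(r)-\omega(y)|<1$. This means that $r$ is a neighbour of $y$, and equals $y$ when $y$ is representable. An evaluator $\widehat f$ has \emph{$g$ guard bits} if
\[
|\omega(\widehat f(x))-\omega(f(x))|\le 2^{-g}\quad\text{for all }x.
\]
In a binary format with $g$ more fraction bits, the encoding of $\widehat f(x)$ is the integer $2^g\omega(\widehat f(x))$.

\subsection{Evaluators and procedures}\label{sec:model}

Fix $\eta>0$. A pair of functions $f,h:\F^n\to\mathbb R$ is \emph{admissible} if $f$ is monotonic and $|h-f|\le\eta$ everywhere. We call $h$ an evaluator of $f$. Absolute errors fit this definition directly. Guard bits fit it with $\eta=2^{-g}$, after composing both functions with $\omega$.

A \emph{$q$-call procedure} $\A$ receives $x$, evaluates $h$ at no more than $q$ points, and returns a real number $\A^h(x)$. Each point may depend on earlier answers. The procedure knows $n$, $\F$ and $\eta$ and may compute without limit, but it keeps no memory from one input to the next. It is deterministic unless we say otherwise.

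The procedure is \emph{monotonic} if $\A^h$ is monotonic for every admissible pair. It is \emph{monotonic across runs} if $\A^h(x)\le\A^{h'}(y)$ whenever $x<y$ and $h,h'$ are evaluators of the same $f$. The second property is the relevant one when the hardware or the order of a reduction can change between runs.

We let $K(n,N,q)$ be the infimum of the $K$ for which some monotonic $q$-call procedure satisfies $|\A^h-f|\le K\eta$ on all admissible pairs. It does not depend on $\eta$. It is at least $1$, because $h=0$ is an evaluator of both $\eta$ and $-\eta$.

For an integer $T\ge1$, let $\C_T$ be the class of admissible pairs whose values are multiples of $\eta$ in $[0,2T\eta]$. Returning the constant $T\eta$ has error at most $T\eta$ on $\C_T$. Our lower bounds say that no monotonic procedure does better. If $T=2^g$ and $\eta=2^{-g}$, this is an error of one unit in the last place, so the procedure is not faithful.

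\subsection{Sampling without replacement}

We use Hoeffding's inequality~\cite{hoef63} in the following form. Let $X$ be a fixed nonempty subset of a finite set $V$, and let $Y$ be a uniformly random subset of $V$ of a given positive size. Then $|X\cap Y|$ exceeds its mean $|X||Y|/|V|$ by more than $u>0$ with probability at most
\begin{equation}\label{eq:hoeffding}
\exp\bigl(-2u^2/\min(|X|,|Y|)\bigr).
\end{equation}
The same bound holds for falling below the mean.

\section{Results}

\subsection{One evaluation}

\begin{theorem}\label{thm:tilt}
The procedure $\A^h(x)=h(x)+\eta(2\rho(x)-H)$ is monotonic across runs and has error at most $(H+1)\eta$.
\end{theorem}
\begin{proof}
Let $x<y$, and let $h,h'$ be evaluators of $f$. Then
\[
h(x)\le f(x)+\eta\le f(y)+\eta\le h'(y)+2\eta,
\]
while the added term increases by at least $2\eta$. The error bound follows from $|2\rho-H|\le H$.
\end{proof}

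Algorithm~\ref{alg:tilt} is the floating-point form. If $\widehat f$ does not depend on the order of its arguments, neither does the output.

\begin{algorithm}[t]
\caption{Given $x$ and an evaluator $\widehat f$ with $g$ guard bits, compute a monotonic approximation to $f(x)$.}\label{alg:tilt}
$E\gets 2^g\omega(\widehat f(x))$, the encoding of the extended result\\
$E\gets E+2\rho(x)-H$\\
Round $E/2^g$ to the nearest integer $J$, ties to even\\
Return $\omega^{-1}(J)$, the number with encoding $J$
\end{algorithm}

\begin{corollary}\label{cor:faithful}
For every monotonic $f$, Algorithm~\ref{alg:tilt} is monotonic across runs, and it is faithful if $g\ge\lfloor\log(H+1)\rfloor+2$. For a $w$-bit format, $g=w+\lceil\log n\rceil+1$ suffices.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:tilt} to $\omega\circ f$. Rounding is monotonic. The error is at most $(H+1)2^{-g}<1/2$ before rounding, hence less than $1$ after it. The last claim follows from $H+1<n2^w$.
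\end{proof}

Both of our lower bounds end with the next lemma. Put
\[
v_t=(2T-1-2t)\eta,\qquad 0\le t<T.
\]

\begin{lemma}\label{lem:chain}
Let $h_0,\dots,h_{T-1}$ be monotonic functions with values in $\{v_0,\dots,v_{T-1}\}$, and let $h_t(x^t)=v_t$. If $\A^{h_t}(x^t)$ is nondecreasing in $t$, then $\A$ errs by at least $T\eta$ on some pair in $\C_T$.
\end{lemma}
\begin{proof}
The pairs $(h_0+\eta,h_0)$ and $(h_{T-1}-\eta,h_{T-1})$ belong to $\C_T$. Their exact values at $x^0$ and $x^{T-1}$ are $2T\eta$ and $0$. The first output is no larger than the second, so the two errors sum to at least $2T\eta$.
\end{proof}

\begin{theorem}\label{thm:one}
Let $T\le H+1$. Suppose that $\A$ makes one call and is monotonic on $\C_T$, or that it makes any number of calls and is monotonic across runs on $\C_T$. Then $\A$ errs by at least $T\eta$ on some pair in $\C_T$.

In particular $K(n,N,1)=H+1$, and in neither case do $\lfloor\log(H+1)\rfloor$ guard bits suffice for faithful results.
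\end{theorem}
\begin{proof}
Take a chain $x^0<\dots<x^{T-1}$ and the constant functions $h_t=v_t$. Both $h_t$ and $h_{t+1}$ are evaluators of the constant $v_t-\eta$. In the second case, Lemma~\ref{lem:chain} therefore applies at once.

In the first case, suppose that on some input $x$ the call is made at $z\ne x$. If $z\not\ge x$, compare the function $0$ with the function that equals $2T\eta$ at points above or equal to $x$ and $0$ elsewhere. If $z\not\le x$, compare the constant $2T\eta$ with the function that equals $0$ at points below or equal to $x$ and $2T\eta$ elsewhere. Either way we have two monotonic functions that agree at $z$ and differ by $2T\eta$ at $x$. This forces an error of $T\eta$.

Otherwise the call is always made at $x$. Let $h$ equal $v_t$ at $x^t$, $v_{t+1}$ at $x^{t+1}$, and $v_t-\eta$ elsewhere. It is an evaluator of the constant $v_t-\eta$, so
\[
\A^{h_t}(x^t)=\A^h(x^t)\le\A^h(x^{t+1})=\A^{h_{t+1}}(x^{t+1}).
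\]
Apply Lemma~\ref{lem:chain}. For the last claims take $T=H+1$ and $T=2^{\lfloor\log(H+1)\rfloor}$.
\end{proof}

\subsection{Normwise errors and matrix products}

Algorithms subject to cancellation usually have error bounds proportional to a norm of the data. Fix $\mu_0\ge0$ and put
\begin{align*}
\mu(x)&=\max(\mu_0,\|x\|_\infty),\\
\sigma(x)&=\max(0,x_1,\dots,x_n)+\min(0,x_1,\dots,x_n).
\end{align*}

\begin{theorem}\label{thm:norm}
If $f$ is monotonic and $|h-f|\le\eta\mu$, then
\[
h+\eta\bigl((2\rho-H)\mu+(H+1)\sigma\bigr)
\]
is monotonic and differs from $f$ by at most $2(H+1)\eta\mu$.
\end{theorem}
\begin{proof}
Let $x<y$ and $\Delta=|\mu(y)-\mu(x)|$. Both terms of $\sigma$ are nondecreasing, and $\mu$ is the largest of $\mu_0$ and their absolute values. Hence $\sigma(y)-\sigma(x)\ge\Delta$. The bracket therefore increases from $x$ to $y$ by at least
\[
2\mu(y)-H\Delta+(H+1)\Delta\ge\mu(x)+\mu(y),
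\]
which covers the two evaluation errors. The error bound follows from $|\sigma|\le\mu$.
\end{proof}

An entry of a matrix product increases with some inputs and decreases with others, depending on their signs. Suppose that $\F$ is symmetric and contains $0$. Let $o(x)$ be the position of $x$ in $\F$ counted from $o(0)=0$, and apply $o$ and $\sgn$ to matrices entrywise.

\begin{theorem}\label{thm:matrix}
Suppose that an algorithm computes $\widehat C\approx AB$, with inner dimension $n$, to entrywise error at most $\eta$ for all matrices over $\F$. Put
\[
\widetilde C=\widehat C+2\eta\bigl(o(A)\sgn(B)+\sgn(A)\,o(B)\bigr).
\]
Then $\widetilde C$ has entrywise error at most $(2H+1)\eta$. A change to one input entry that strictly increases $(AB)_{ij}$ does not decrease $\widetilde C_{ij}$.
\end{theorem}
\begin{proof}
Since $|o|\le(N-1)/2$, each entry of the bracket is at most $H$ in magnitude. Suppose that $a_{ik}$ is changed; the other case is symmetric. It must move in the direction of $\sgn(b_{kj})\ne0$. Then $o(a_{ik})\sgn(b_{kj})$ increases by at least $1$, and $\sgn(a_{ik})o(b_{kj})$ does not decrease. Conclude as in Theorem~\ref{thm:tilt}.
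\end{proof}

The correction takes two exact integer matrix products, so it can be combined with fast or emulated multiplication.

\subsection{Several evaluations}

A reproducible evaluator allows a procedure to compare values at different points, and this can reduce the loss.

\begin{theorem}\label{thm:upper}
(a) For $q\ge2$ we have $K(n,N,q)\le1+H\log(n+1)/\log q$.

(b) For $q\ge\lceil\log(N+1)\rceil^n$ we have $K(n,N,q)=1$.
\end{theorem}
\begin{proof}
(a) Let $k=1+\lfloor\log q/\log(n+1)\rfloor$ and $J(x)=\lfloor\rho(x)/k\rfloor$. Return
\[
\max\{h(z):z\le x,\ J(z)=J(x)\}+\eta\bigl(2J(x)-\lfloor H/k\rfloor\bigr).
\]
The maximum involves at most $(n+1)^{k-1}\le q$ points and lies within $\eta$ of $f(x)$. Let $x\le y$. If $J(x)=J(y)$, the maximum for $y$ is taken over a larger set. Otherwise the added term increases by at least $2\eta$. The procedure is thus monotonic, with error at most $(1+H/k)\eta$.

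(b) This is the search-tree idea of local reconstruction~\cite{sase10}. For $n=1$, arrange $\F$ in a binary search tree with $\lceil\log(N+1)\rceil$ levels. Working down from the root, define the output at $x$ by clamping $h(x)$ between the outputs at its nearest smaller and nearest larger ancestors, where these exist. By induction the outputs are ordered and lie within $\eta$ of $f$. Each output is a nondecreasing function of the values of $h$ that it uses. Applying this operation to one argument of a multivariate function therefore preserves monotonicity in any other argument. Apply it to all $n$ arguments in turn.
\end{proof}

Part (b) is exponential in $n$, while (a) gains very little. One might expect an adaptive procedure to do much better. It could locate the region where $f$ is nearly flat and evaluate $h$ at a canonical point there, shared by many inputs. Our main theorem rules this out. It also allows a random seed, common to all inputs.

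\begin{theorem}\label{thm:main}
Let $d,q\ge1$ be integers and put
\[
T=2^d,\qquad k=10d+2\lceil\log q\rceil,\qquad \nu=2^{13}d^5k.
\]
Suppose that $n\ge\nu$ and $H\ge32T\nu\lceil\log(16\nu)\rceil$. Let $\A$ be a $q$-call procedure, possibly randomized, such that
\[
\Pr[\A^h(x)>\A^h(y)]\le 1/(2T)
\]
for all pairs in $\C_T$ and all $x\le y$. Then, for some seed, $\A$ errs by at least $T\eta$ on some pair in $\C_T$.
\end{theorem}

The proof is in Section~\ref{sec:proof}.

\begin{corollary}\label{cor:main}
Let $H\ge2$ and $n\ge2^{17}(\log H)^5\log(qH)$. Put
\[
T_*=\frac{H}{2^{23}(\log H)^6\log(qH)}.
\]
\begin{enumerate}
\item $K(n,N,q)\ge T_*/2$. Hence $K(n,N,q)$ equals $H/\log(2q)$ up to a factor $(\log H)^{O(1)}$.
\item If $1\le g\le\log T_*$, no $q$-call procedure is monotonic and faithful for all evaluators with $g$ guard bits.
\item Suppose that a randomized procedure may invert each fixed pair $x\le y$ with probability at most $\delta\in(0,1]$, but must meet its error bound for every seed. The least amplification is then $\min\{H/\log(2q),1/\delta\}$, up to a factor $(\log H)^{O(1)}$.
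\end{enumerate}
\end{corollary}
\begin{proof}
Let $2\le2^d\le T_*$. Then $d\le\log H$ and $k\le12\log(qH)$, so
\[
\nu\le2^{17}(\log H)^5\log(qH)\le n\le H.
\]
In particular $\lceil\log(16\nu)\rceil\le2\log H$, and both size conditions of Theorem~\ref{thm:main} hold.

Taking $d=g$ proves part 2. Taking $d$ as large as possible proves the inequality in part 1; if $T_*<2$, use $K\ge1$ instead. The rest of part 1 follows from Theorems~\ref{thm:tilt} and~\ref{thm:upper}(a), together with $\log(qH)\le\log H\cdot\log(2q)$.

For the lower bound in part 3, take the largest $2^d\le\min\{T_*,1/(2\delta)\}$, again using $K\ge1$ if this minimum is below $2$. For the upper bound, use either the deterministic procedure or the standard random shift: round $h(x)$ to the nearest point of a uniformly shifted grid of spacing $2\eta/\delta$. The error is at most $(1+1/\delta)\eta$. An inversion requires a rounding boundary in a fixed interval of length at most $2\eta$, which has probability at most $\delta$.
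\end{proof}

\section{Proof of the lower bound}\label{sec:proof}

We construct a random chain $x^0<\dots<x^{T-1}$ and monotonic functions $h_t$ with $h_t(x^t)=v_t$. We then show that the runs at $x^t$ and $x^{t+1}$ could both be using one admissible evaluator, so that Lemma~\ref{lem:chain} applies. The key is that the two runs never call $h$ at a common point where the answer depends on $t$.

A small group of arguments can support one such step, after which it is used up. We therefore arrange $d$ groups in order of priority and advance them like the digits of a binary counter. Whenever one group steps, all groups of lower priority are redrawn at random and can be used again. Nested hidden partitions go back to the parallel search lower bounds of Karp, Upfal and Wigderson~\cite{kuw88}. Here the partitions must also change over time without contradicting monotonicity.

Put
\begin{gather*}
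s=8k,\qquad\tau=64d^2k,\qquad m=1024d^3k,\\
a=4dm,\qquad M=16T\lceil\log(16\nu)\rceil.
\end{gather*}
Then
\begin{equation}\label{eq:param}
\nu=2da,\qquad\tau^2/a=k,\qquad4d\tau=m/4,\qquad s\le m/2.
\end{equation}

\subsection{Reduction to $\nu$ arguments}

Identify $\F$ with $\{0,\dots,N-1\}$ and let $\Gamma=\{0,\dots,M\}^\nu$. Choose $\nu$ disjoint blocks of $\lfloor n/\nu\rfloor$ arguments. The sum of a block can reach $\lfloor n/\nu\rfloor(N-1)\ge H/(2\nu)\ge M$.

Let $\pi:\F^n\to\Gamma$ record the block sums, capped at $M$. Let $\iota:\Gamma\to\F^n$ fill the arguments of each block from left to right until the required sum is reached, leaving all others at $0$. Both maps are monotonic, and $\pi\circ\iota$ is the identity.

Running $\A$ at $\iota(y)$ with the evaluator $h\circ\pi$ defines a $q$-call procedure on $\Gamma$ with the same bound on inversions. Any error it makes on $(f,h)$ is an error of $\A$ on $(f\circ\pi,h\circ\pi)$. We may therefore take $\Gamma$ as the domain.

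\subsection{The random chain}

Write the time $t\in\{0,\dots,T-1\}$ in binary as $b_1\cdots b_d$, with $b_1$ most significant. A \emph{labelling} at time $t$ is a partition of $\{1,\dots,\nu\}$ into classes $U_1,D_1,\dots,U_d,D_d$ with
\[
|U_i|=a-sb_i,\qquad|D_i|=a+sb_i.
\]
We call $U_i\cup D_i$ level $i$.

At time $0$ the labelling is uniformly random. Independently, the coordinates of $x^0$ are independent nonnegative integers with
\[
\Pr[x^0_c=u]\propto\exp(-u/(16T)).
\]

From $t$ to $t+1$, one digit $b_j$ changes from $0$ to $1$, and all later digits change from $1$ to $0$. Primes denote objects at time $t+1$. Using fresh randomness, we proceed as follows.
\begin{enumerate}
\item The classes of levels $i<j$ are kept.
\item A uniformly random $S\subset U_j$ of size $s$ is moved, so that $U'_j=U_j\setminus S$ and $D'_j=D_j\cup S$. The point $x^{t+1}$ is $x^t$ with $1$ added to each coordinate in $S$.
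\item The union $V$ of the levels $i>j$ is partitioned uniformly at random into classes $U'_i,D'_i$, $i>j$, each of size $a$.
\end{enumerate}

By symmetry the labelling at each time is uniform. Every labelling has the same number of equally likely successors, so two consecutive labellings are uniform among compatible pairs. Consequently, \emph{given the labelling at time $t+1$}, the set $S$ is a uniform $s$-subset of $D'_j$, and the old classes of levels $i>j$ form a uniform partition of $V$ with their prescribed sizes.

Each coordinate grows by less than $T$ in total. The chain therefore leaves $\Gamma$ with probability at most
\begin{equation}\label{eq:range}
\nu\exp\bigl(-(M-T)/(16T)\bigr)\le1/16.
\end{equation}

\subsection{The functions $h_t$}

Fix $t$. For $z\in\Gamma$, define the raised and lowered coordinates and their counts by
\begin{align*}
R(z)&=\{c:z_c>x^t_c\},& r_i(z)&=|R(z)\cap U_i|,\\
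L(z)&=\{c:z_c<x^t_c\},& \ell_i(z)&=|L(z)\cap D_i|.
\end{align*}
Level $i$ has the thresholds
\[
\alpha_i=m\sum_{e<i}(1-b_e)+s(1-b_i),\qquad
\beta_i=m\sum_{e<i}b_e+sb_i,
\]
and the signal
\[
\psi_i(z)=\begin{cases}
1&\text{if }r_i(z)-\ell_i(z)>\alpha_i,\\
-1&\text{if }r_i(z)-\ell_i(z)\le\alpha_i\text{ and }\ell_i(z)>\beta_i,\\
0&\text{otherwise.}
\end{cases}
\]
Since $r_i$ is nondecreasing and $\ell_i$ is nonincreasing, $\psi_i$ is monotonic. Also $\psi_i(x^t)=0$.

For a vector $u$ over $\{-1,0,1\}$, let $\fst(u)$ be its first nonzero entry, or $0$ if there is none. If $u\le u'$ entrywise and the vectors are not both zero, then
\begin{equation}\label{eq:first}
\fst(u)=-1\quad\text{or}\quad\fst(u')=1.
\end{equation}
To see this, look at the first position where the two entries are not both zero. In particular $\fst$ is monotonic, and hence so is
\[
\varphi=\fst(\psi_1,\dots,\psi_d).
\]

Let $h_t$ equal $v_0$, $v_t$ or $v_{T-1}$ according as $\varphi$ is $1$, $0$ or $-1$. Then $h_t$ is monotonic and $h_t(x^t)=v_t$. It is determined by $t$, $x^t$ and the labelling at time $t$.

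\subsection{Merging two consecutive functions}

Fix the step from $t$ to $t+1$, with its $j$, $S$ and $V$. If $j<d$, put $\kappa=a/|V|$, so that $\kappa\ge1/(2d)$. If $j=d$, all statements about levels above $j$ are vacuous.

Let $G$ be the set of $z\in\Gamma$ such that, for all $i,i'>j$,
\begin{equation}\label{eq:G}
\begin{aligned}
|R(z)\cap U_i\cap U'_{i'}|&\ge\kappa r_i(z)-\tau,\\
|L(z)\cap D_i\cap D'_{i'}|&\le\kappa \ell_i(z)+\tau,
\end{aligned}
\end{equation}
and in addition
\begin{equation}\label{eq:GS}
|R(z)\cap S|\le (s/a)\,r_j(z)+s/4.
\end{equation}
Let $G'$ be the set of $z'\in\Gamma$ such that, for all $i,i'>j$,
\begin{equation}\label{eq:Gp}
\begin{aligned}
|R'(z')\cap U_i\cap U'_{i'}|&\le\kappa r'_{i'}(z')+\tau,\\
|L'(z')\cap D_i\cap D'_{i'}|&\ge\kappa \ell'_{i'}(z')-\tau,
\end{aligned}
\end{equation}
and in addition
\begin{equation}\label{eq:GpS}
|L'(z')\cap S|\le (s/a)\,\ell'_j(z')+s/4.
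\end{equation}
Informally, points of $G$ are chosen without knowledge of the new labelling, and points of $G'$ without knowledge of the old one.

\begin{lemma}\label{lem:order}
Let $z\in G$ and $z'\in G'$.
\begin{enumerate}
\item If $z\le z'$, then $\varphi(z)\le\varphi'(z')$.
\item If $z'\le z$, then $\varphi'(z')=-1$ or $\varphi(z)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i<j$ nothing changes at level $i$, so $\psi'_i=\psi_i$. Put $\alpha=m\sum_{e<j}(1-b_e)$ and $\beta=m\sum_{e<j}b_e$. The thresholds at level $j$ are
\[
\alpha_j=\alpha+s,\quad\alpha'_j=\alpha,\quad\beta_j=\beta,\quad\beta'_j=\beta+s.
\]
For $i>j$ we have
\[
\alpha_i=\alpha+m,\quad\beta'_i=\beta+m,\quad
\alpha'_{j+1}=\alpha+s,\quad\beta_{j+1}=\beta+s.
\]

Consider a coordinate $c\in S$ of any point $y$. Its contribution to $r_j(y)-\ell_j(y)$ is $1$ if $y_c>x^t_c$ and $0$ otherwise. Its contribution to $r'_j(y)-\ell'_j(y)$ is $0$ and $-1$ in the same two cases. Hence $r'_j-\ell'_j=r_j-\ell_j-s$, and so
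\begin{equation}\label{eq:wall}
\psi_j(y)=1\iff\psi'_j(y)=1.
\end{equation}
Moreover $\ell'_j\le\ell_j+s$, so $\psi_j(y)=0$ implies $\psi'_j(y)=0$. Thus $\psi_j\le\psi'_j$ everywhere.

\emph{Part 1.} By the above, $\psi_i(z)\le\psi'_i(z')$ for all $i\le j$. Put $\xi=\fst(\psi_{j+1},\dots,\psi_d)$ and define $\xi'$ in the same way. Since $\fst$ is monotonic, it remains to show that $\xi(z)\le\xi'(z')$. We may assume $j<d$.

The points $x^t$ and $x^{t+1}$ agree on $V$. Within $V$ we therefore have $R(z)\subseteq R'(z')$ and $L'(z')\subseteq L(z)$. Combining \eqref{eq:G} and \eqref{eq:Gp}, and using $2\tau/\kappa\le4d\tau=m/4$, we obtain for all $i,i'>j$
\begin{equation}\label{eq:compare}
r'_{i'}(z')\ge r_i(z)-m/4,\qquad\ell'_{i'}(z')\le\ell_i(z)+m/4.
\end{equation}

If $\xi(z)=1$, then $r_i(z)-\ell_i(z)>\alpha+m$ for some $i>j$. By \eqref{eq:compare},
\[
r'_{j+1}(z')-\ell'_{j+1}(z')>\alpha+m/2\ge\alpha'_{j+1}.
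\]
Hence $\psi'_{j+1}(z')=1$ and $\xi'(z')=1$.

If $\xi(z)=0$, then $\ell_{j+1}(z)\le\beta+s$. By \eqref{eq:compare}, every $i'>j$ satisfies
\[
\ell'_{i'}(z')\le\beta+s+m/4\le\beta'_{i'}.
\]
None of these signals is $-1$, so $\xi'(z')\ge0$. If $\xi(z)=-1$, there is nothing to prove.

\emph{Part 2.} We claim that $\psi'_j(z')=-1$ or $\psi_j(z)=1$. Suppose that neither holds. By \eqref{eq:wall} and monotonicity, $\psi'_j(z')\ne1$. So $\psi'_j(z')=0$, which gives $\ell'_j(z')\le\beta+s$.

Every $c\in S$ lies in $R(z)$ or in $L'(z')$, because $z_c\le x^t_c$ implies $z'_c<x^{t+1}_c$. Adding \eqref{eq:GS} and \eqref{eq:GpS} therefore gives
\[
r_j(z)+\ell'_j(z')\ge a/2.
\]
Also $\ell_j(z)\le\ell'_j(z')$, since $z'\le z$, $D_j\subset D'_j$, and $x^t$ agrees with $x^{t+1}$ on $D_j$. Hence
\[
r_j(z)-\ell_j(z)\ge a/2-2(\beta+s)>\alpha+s.
\]
The last step uses $a/2=2dm$, $\alpha+2\beta\le2(d-1)m$ and $3s<2m$. This contradicts $\psi_j(z)\ne1$ and proves the claim.

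It follows that $(\psi'_1(z'),\dots,\psi'_j(z'))\le(\psi_1(z),\dots,\psi_j(z))$, and that the last entries are not both zero. Now apply \eqref{eq:first}.
\end{proof}

\begin{lemma}\label{lem:merge}
There is a pair $(f^*_t,h^*_t)\in\C_T$, depending only on the chain and the labellings, such that $h^*_t=h_t$ on $G$ and $h^*_t=h_{t+1}$ on $G'$.
\end{lemma}
\begin{proof}
At a point of $G\cap G'$, the two parts of Lemma~\ref{lem:order} give $\varphi=\varphi'\ne0$. In particular $h_t=h_{t+1}$ there.

Define $\varphi^*$ to be $\varphi$ on $G$ and $\varphi'$ on $G'$. It is monotonic on $G\cup G'$, by Lemma~\ref{lem:order} and the monotonicity of $\varphi$ and $\varphi'$. Extend it monotonically to $\Gamma$ by
\[
\varphi^*(y)=\max\bigl(\{-1\}\cup\{\varphi^*(z):z\in G\cup G',\ z\le y\}\bigr).
\]
Let $f^*_t$ equal $v_0$, $v_t-\eta$ or $v_{T-1}$ according as $\varphi^*$ is $1$, $0$ or $-1$. This function is monotonic. Since $v_{t+1}=v_t-2\eta$, it is within $\eta$ of $h_t$ on $G$ and of $h_{t+1}$ on $G'$. Complete the definition by putting $h^*_t=f^*_t$ outside $G\cup G'$.
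\end{proof}

\subsection{The calls stay in $G$ and $G'$}

Let $Q_t$ be the set of points at which $\A$ calls $h_t$ on input $x^t$, or the empty set if $x^t\notin\Gamma$. However adaptive $\A$ may be, $Q_t$ is determined by $t$, $x^t$, the labelling at time $t$, and the seed.

\begin{lemma}\label{lem:calls}
With probability at least $15/16$, we have $Q_t\subseteq G$ and $Q_{t+1}\subseteq G'$ at every step.
\end{lemma}
\begin{proof}
Fix a step. Condition on the seed and on everything up to time $t$, which fixes $Q_t$. Take $z\in Q_t$. The sets $U'_{i'}$ and $D'_{i'}$ are uniform $a$-subsets of $V$, while $R(z)\cap U_i$ and $L(z)\cap D_i$ are fixed sets of size at most $2a$. By \eqref{eq:hoeffding}, each inequality in \eqref{eq:G} fails with probability at most $\exp(-\tau^2/a)=e^{-k}$. Similarly \eqref{eq:GS} fails with probability at most $\exp(-s/8)=e^{-k}$. There are at most $2d^2$ inequalities, so
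\[
\Pr[Q_t\not\subseteq G]\le2d^2qe^{-k}.
\]

For $Q_{t+1}$ we must allow for the information about old labellings that $x^{t+1}$ carries. Let $P$ be the distribution of $x^0$. Given all the labellings, $x^{t+1}=x^0+\Delta$ for a fixed $\Delta\ge0$ whose entries sum to at most $Ts$. The conditional probability that $x^{t+1}=y$ is thus
\[
P(y-\Delta)\le e^{s/16}P(y)=e^{k/2}P(y).
\]
The event $Q_{t+1}\not\subseteq G'$ depends only on $x^{t+1}$, the two labellings and the seed. Its probability is therefore at most $e^{k/2}$ times its probability in the experiment where $x^{t+1}$ is drawn from $P$ independently of the labellings.

In that experiment, condition on $x^{t+1}$, the new labelling and the seed, which fixes $Q_{t+1}$. Then $S$ is a uniform $s$-subset of $D'_j$, and $U_i$ and $D_i$ are uniform subsets of $V$ of sizes $a-s$ and $a+s$. The left-hand sides of \eqref{eq:Gp} and \eqref{eq:GpS} have means
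\begin{gather*}
\frac{a-s}{|V|}\,r'_{i'}\le\kappa r'_{i'},\qquad
\frac{a+s}{|V|}\,\ell'_{i'}\ge\kappa\ell'_{i'},\\
\frac{s}{a+s}\,\ell'_j\le\frac sa\,\ell'_j.
\end{gather*}
As before, each inequality fails with probability at most $e^{-k}$. Hence
\[
\Pr[Q_{t+1}\not\subseteq G']\le2d^2qe^{-k/2}.
\]

Summing over the steps, the total failure probability is at most
\[
4Td^2qe^{-k/2}\le4\cdot2^dd^2e^{-5d}\le8e^{-5}<1/16.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The chain and the evaluators $h^*_t$ do not depend on the seed. By hypothesis, the probability that the chain stays in $\Gamma$ and $\A^{h^*_t}(x^t)>\A^{h^*_t}(x^{t+1})$ for some $t$ is at most $1/2$. Together with \eqref{eq:range} and Lemma~\ref{lem:calls}, this shows that there is an outcome in which the chain stays in $\Gamma$, no such inversion occurs, and all the inclusions of Lemma~\ref{lem:calls} hold.

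Fix this outcome, including its seed. The evaluator $h^*_t$ agrees with $h_t$ on $Q_t$ and with $h_{t+1}$ on $Q_{t+1}$, so it produces the same two runs. Therefore
\[
\A^{h_t}(x^t)=\A^{h^*_t}(x^t)\le\A^{h^*_t}(x^{t+1})=\A^{h_{t+1}}(x^{t+1})
\]
for every $t<T-1$. Lemma~\ref{lem:chain} completes the proof.
\end{proof}

\section{Discussion}

\subsection{What a standard can require}

In the black-box model no number of guard bits gives correct rounding to nearest, because two constants on opposite sides of a midpoint can share an evaluator. Monotonic faithful rounding, by contrast, has a precision bound that depends only on the format and the number of arguments. Table~\ref{tab:cost} lists it for common formats. For example, a binary64 evaluator accurate to one unit in the last place is enough for any monotonic binary16 operation with up to $2^{25}$ arguments.

\begin{table}[t]
\centering
\caption{Evaluator precision $p+g$ that suffices for monotonic and faithful results, by Corollary~\ref{cor:faithful}. Inputs and output use the same format, of precision $p$.}\label{tab:cost}
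\begin{tabular}{lrrr}
\toprule
Format&$p$&$w$&Precision in bits\\
\midrule
8-bit (E4M3)&4&8&$13+\lceil\log n\rceil$\\
bfloat16&8&16&$25+\lceil\log n\rceil$\\
binary16&11&16&$28+\lceil\log n\rceil$\\
binary32&24&32&$57+\lceil\log n\rceil$\\
binary64&53&64&$118+\lceil\log n\rceil$\\
\bottomrule
\end{tabular}
\end{table}

If a function is monotonic only on part of the format, $\F$ can be restricted to that part. If it decreases in some argument, the order of that argument can be reversed. Theorem~\ref{thm:norm} covers evaluators that are only normwise accurate, such as backward stable symmetric eigensolvers.

\subsection{Limits of the results}

The lower bounds concern procedures that must work for every monotonic function. A particular operation can be cheaper, as adders are~\cite{jizh25}. The bounds show that such savings must come from knowledge of the function or of the evaluator. They do not rely on large variations in $f$: in Corollary~\ref{cor:main}(2), the hard functions vary by at most two units in the last place over the whole domain.

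The hypothesis of Corollary~\ref{cor:main} is not met for any $n<2^{50}$, and we have not tried to optimize it. Theorem~\ref{thm:upper}(b) shows that some condition relating $n$ and $q$ is necessary. For a reproducible evaluator, a moderate number of arguments and $1<q<\lceil\log(N+1)\rceil^n$, the best trade-off remains open. Theorem~\ref{thm:one} has no size restriction.

Finally, Algorithm~\ref{alg:tilt} gives faithful rather than correctly rounded results. Its choice between the two neighbours of $f(x)$ may be affected by an argument on which $f$ does not depend.

\section{Conclusion}

Every monotonic operation on $n$ arguments in a $w$-bit format can be computed monotonically and faithfully from one evaluation with $w+\lceil\log n\rceil+1$ guard bits. The correction consists of adding the input encodings to the extended result. For black-box methods, we determined the necessary precision to within one bit when one evaluation is made or when errors may vary between runs. When the number of arguments is sufficiently large, we proved that $q$ adaptive and reproducible evaluations save only $\log\log(2q)+O(\log\log H)$ bits. A standard can therefore ask for monotonicity at a known cost in precision, without asking for correct rounding.

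\end{document}
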